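# Testing for exponentiality under association with slowly decaying covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how slowly the covariances of a stationary associated sequence may decay before the exponentiality tests of Hollander and Proschan and of Deshpande lose their usual limit laws. Suppose the decay is $O(j^{-r})$. The Hollander–Proschan statistic is asymptotically normal at rate $\sqrt n$ for every $r>1$, and this fails at $r=1$. For Deshpande's statistic, with covariances taken on the logarithmic scale, the answer depends on its parameter $b$. If $1<r<3/2$, asymptotic normality holds outside a set of values of $b$ of Hausdorff dimension at most $3-2r$, and this dimension is attained. A randomly drawn $b$ therefore works for every $r>1$, while the test with $b=1/2$ can reject a true hypothesis with probability tending to one along a subsequence. No joint densities are assumed.

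## 1 Introduction

Lifetimes recorded in a common environment tend to be positively dependent, and a test of exponentiality applied to such data should keep its level. We study two standard tests, directed at the following kinds of ageing.

**Definition 1.1.** A life distribution with survival function $\bar F$ has *increasing failure rate average* (IFRA) if $\bar F(bx)\ge \bar F(x)^b$ for $x\ge0$ and $0<b<1$. It is *new better than used* (NBU) if $\bar F(x+y)\le\bar F(x)\bar F(y)$ for $x,y\ge0$.

The IFRA test of Deshpande (1983) counts pairs with $X_i>bX_j$, where $b$ is left to the user. The NBU test of Hollander and Proschan (1972) counts triples with $X_i>X_j+X_k$. Dependence is modelled as in Esary et al. (1967).

**Definition 1.2.** A sequence is *associated* if any two bounded, coordinate-wise non-decreasing functions of finitely many of its terms have non-negative covariance.

Non-decreasing functions of independent variables, such as moving minima, are associated. So are non-negatively correlated Gaussian variables (Pitt, 1982). For the sample mean of a stationary associated sequence, summable covariances suffice for the central limit theorem (Newman, 1980).

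Much more has been required of the two test statistics. The closest work is Garg and Dewan (2018). They assume bounded variables, Lipschitz joint densities and integrable joint characteristic functions. For covariances of order $j^{-r}$, they need $r>21$ for Deshpande's statistic and $r>27$ for the Hollander–Proschan statistic. The theorems of Garg and Dewan (2014, 2015) concern differentiable kernels and kernels of bounded Hardy–Krause variation, and do not apply here. An approach through the empirical process, in the manner of Beutner and Zähle (2012), needs an invariance principle. Louhichi (2000) gives one for $r>4$, and Demichev (2015) gives one for $r>(5+\sqrt{17})/4$ under a stronger form of dependence.

We show that the statistic of higher degree is in fact the more robust one, and that the weakness of the other is confined to a thin set of parameters. Informally, weak association can gather a sample into small clumps. These bias a count of pairs at a few special distances. To bias a count of triples they would need more arithmetic structure than small covariances allow.

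Throughout, $\{Y_j\}$ is a stationary associated sequence with finite variance. Its marginal law $\mu$ has a density bounded by $B$, and
$$u(m)=\sum_{j\ge m}\mathrm{Cov}(Y_1,Y_{1+j}).$$
The letter $C$ denotes constants that do not depend on the sample size.

Section 2 states two general limit theorems, and Section 3 applies them to the tests. Section 4 shows by examples that the exponents are optimal. Section 5 lists what remains open, and Section 6 contains the proofs.

## 2 Central limit theorems for U-statistics based on linear forms

Fix $k\ge2$ and non-zero reals $a_1,\dots,a_k$. Define
$$U_n(z)=\frac{(n-k)!}{n!}\sum I(a_1Y_{i_1}+\dots+a_kY_{i_k}<z),$$
where the sum is over distinct indices in $\{1,\dots,n\}$. With $Y_1',\dots,Y_k'$ independent of law $\mu$, put
$$\theta(z)=P\Big(\sum_l a_lY_l'<z\Big),\qquad g_z(y)=\sum_{l=1}^k\Big[P\Big(a_ly+\sum_{l'\ne l}a_{l'}Y'_{l'}<z\Big)-\theta(z)\Big].$$
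The function $g_z$ is bounded and Lipschitz. The remainder in Hoeffding's decomposition and the limiting variance are
$$R_n(z)=U_n(z)-\theta(z)-\frac1n\sum_{i=1}^n g_z(Y_i),$$
$$\sigma^2(z)=\mathrm{Var}\,g_z(Y_1)+2\sum_{j\ge1}\mathrm{Cov}(g_z(Y_1),g_z(Y_{1+j})).$$
We call $\sigma^2(z)$ the long-run variance of $g_z(Y_j)$.

**Theorem 2.1.** Let $k\ge3$ and $u(m)=o((\log m)^{-8})$. Then $\sup_z|R_n(z)|=o_P(n^{-1/2})$, and for every $z$,
$$\sqrt n\,(U_n(z)-\theta(z))\xrightarrow{\mathcal L}N(0,\sigma^2(z)).\tag{2.1}$$

**Theorem 2.2.** Let $k=2$ and $u(m)=O(m^{1-r})$ with $r>1$. There is a non-random set $\mathcal E\subset\mathbb R$ such that, for each $z\notin\mathcal E$, $\sqrt nR_n(z)\to0$ almost surely and (2.1) holds. If $r\le3/2$, then
$$\dim_H\mathcal E\le3-2r.$$
If $r>3/2$, then $\mathcal E$ is empty.

**Remark 2.3.** Since Theorem 2.1 is uniform in $z$, it also holds with $\le$ in place of $<$. It therefore covers the triples test of symmetry of Randles et al. (1980), which is based on the sign of $y_1+y_2-2y_3$. Psaradakis and Vávra (2020) treat that test under mixing and near-epoch dependence.

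## 3 Tests for ageing

Let $\{X_j\}$ be stationary and associated, and let $H_0$ state that $X_1$ is exponential. Both statistics are scale invariant, so we give the formulas for mean one. Write $z_{1-\alpha}$ for the standard normal quantile.

### 3.1 Testing exponentiality against IFRA alternatives

Deshpande's statistic and its influence function under $H_0$ are
$$J_{n,b}=\frac1{n(n-1)}\sum_{i\ne j}I(X_i>bX_j),\qquad g^D_b(x)=1+e^{-bx}-e^{-x/b}-\frac2{1+b}.$$

**Theorem 3.1.** Assume $H_0$ and $\mathrm{Cov}(\log X_1,\log X_{1+j})=O(j^{-r})$ with $r>1$. Let $\sigma_D^2(b)$ be the long-run variance of $g_b^D(X_j)$. Then
$$\sqrt n\Big(J_{n,b}-\frac1{1+b}\Big)\xrightarrow{\mathcal L}N(0,\sigma_D^2(b))$$
for almost every $b\in(0,1)$. The exceptional set has Hausdorff dimension at most $3-2r$ if $r\le3/2$, and is empty if $r>3/2$.

*Proof.* Apply Theorem 2.2 with $Y_j=\log X_j$, $(a_1,a_2)=(1,-1)$ and $z=\log(1/b)$. The map $z\mapsto e^{-z}$ preserves Hausdorff dimension. ∎

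*Rejection criterion.* Draw $b$ from a density on $(0,1)$, independently of the data. Reject if $\sqrt n(J_{n,b}-1/(1+b))\ge z_{1-\alpha}\hat\sigma_D(b)$, where $\hat\sigma_D(b)$ is consistent. If $\sigma_D(b)>0$ for almost every $b$, the size tends to $\alpha$ by dominated convergence.

### 3.2 Testing exponentiality against NBU alternatives

The Hollander–Proschan statistic and its influence function under $H_0$ are
$$N_n=\frac1{n(n-1)(n-2)}\sum_{i,j,k\text{ distinct}}I(X_i>X_j+X_k),\qquad g^{HP}(x)=\tfrac14-xe^{-x}.$$

**Theorem 3.2.** Assume $H_0$ and $\sum_{j\ge m}\mathrm{Cov}(X_1,X_{1+j})=o((\log m)^{-8})$. This holds in particular for covariances $O(j^{-r})$ with $r>1$. Then
$$\sqrt n\,(N_n-\tfrac14)\xrightarrow{\mathcal L}N(0,\sigma_{HP}^2),$$
where $\sigma^2_{HP}$ is the long-run variance of $g^{HP}(X_j)$.

*Proof.* Apply Theorem 2.1 with $Y_j=X_j$, $(a_1,a_2,a_3)=(-1,1,1)$ and $z=0$. ∎

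*Rejection criterion.* Reject if $\sqrt n(N_n-\frac14)\le-z_{1-\alpha}\hat\sigma_{HP}$, where $\hat\sigma_{HP}$ is consistent. If $\sigma_{HP}>0$, the size tends to $\alpha$.

**Remark 3.3.** Consistent estimators exist without further assumptions. Let $g$ be either influence function, let $\bar g$ be the mean of the $g(X_i)$, and let $\ell\to\infty$ with $\ell=o(n)$. By Lemma 6.3 of Garg and Dewan (2018),
$$\frac{\sqrt{\pi/2}}{(n-\ell+1)\sqrt\ell}\sum_{j=0}^{n-\ell}\Big|\sum_{i=j+1}^{j+\ell}(g(X_i)-\bar g)\Big|$$
converges in $L^2$ to the long-run standard deviation. Both functions $g$ are Lipschitz in $\log x$. Dividing the data by a $\sqrt n$-consistent scale estimator therefore changes this expression by $O_P(\sqrt{\ell/n})$. In Section 3.2 the sample mean will do. In Section 3.1 one can use $e^\gamma$ times the geometric mean, where $\gamma$ is Euler's constant.

## 4 Examples

The first example is built from moving minima. It shows that the dimension $3-2r$ is exact and that the two tests behave differently on the same data.

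**Theorem 4.1.** Let $1<r<3/2$. There are a stationary associated sequence of standard exponential variables, sample sizes $n_m\to\infty$, and a set $\mathcal B\subset(0,1)$ such that:

1. $\mathrm{Cov}(X_1,X_{1+j})$ and $\mathrm{Cov}(\log X_1,\log X_{1+j})$ are $O(j^{-r})$, and $\sigma_{HP}>0$;
2. $\sqrt{n_m}\,(J_{n_m,b}-1/(1+b))\to+\infty$ in probability for every $b\in\mathcal B$;
3. $1/2\in\mathcal B$ and $\dim_H\mathcal B=3-2r$.

For this sequence the Hollander–Proschan test has asymptotic size $\alpha$. The size of Deshpande's test with a fixed $b\in\mathcal B$ tends to one along $n_m$.

The second example shows that $r>1$ cannot be weakened to $r=1$ in Theorem 3.2.

**Theorem 4.2.** There is a stationary associated sequence of standard exponential variables with $\mathrm{Cov}(X_1,X_{1+j})\le1/(1+j)$ for which $\sqrt{n/\log n}\,(N_n-\frac14)$ has a non-degenerate normal limit.

## 5 Discussion

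On the scale of powers $j^{-r}$, the Hollander–Proschan statistic needs no faster decay than the sample mean. The same is true of Deshpande's statistic once $b$ is randomized.

A logarithmic gap remains: we have not decided whether summable covariances alone suffice in Theorem 2.1, or for almost every $z$ in Theorem 2.2. The hypothesis of Theorem 3.1 is on the covariances of $\log X_j$, and we have not proved its analogue for those of $X_j$. Ahmad's test against decreasing mean residual life, the third test in Garg and Dewan (2018), has a kernel of another form and is not treated.

## 6 Proofs

### 6.1 Auxiliary results

Let $\mu_n$ be the empirical measure of $Y=(Y_1,\dots,Y_n)$, and write $\mu f=\int f\,d\mu$. The first lemma is a form of the covariance inequality of Newman (1984); see also Christofides and Vaggelatou (2004).

**Lemma 6.1.** Let $\Psi,\psi$ be bounded measurable functions on $\mathbb R\times\mathbb R^n$ with
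$$\Psi(x,y)-\Psi(x',y)=\int_{x'}^x\psi(v,y)\,dv,\qquad|\psi(v,y)-\psi(v,y')|\le\sum_jL_j|y_j-y_j'|.$$
Then
$$\Big|E\Big[\Psi(Y_i,Y)-\int\Psi(x,Y)\,\mu(dx)\Big]\Big|\le\sum_jL_j\mathrm{Cov}(Y_i,Y_j).$$

*Proof.* The expectation equals $\int\mathrm{Cov}(I(Y_i>v),\psi(v,Y))\,dv$. Both functions $\sum_jL_jy_j\pm\psi(v,y)$ are non-decreasing in $y$. Hence the integrand is at most $\sum_jL_j\mathrm{Cov}(I(Y_i>v),Y_j)$ in absolute value. Integrate over $v$. ∎

In particular, $|\mathrm{Cov}(f(Y_i),f(Y_j))|\le L^2\mathrm{Cov}(Y_i,Y_j)$ for bounded $L$-Lipschitz $f$.

**Lemma 6.2** (Newman, 1984, Theorem 17). If $u(1)<\infty$ and $g$ is Lipschitz, then $\sqrt n(\mu_n-\mu)g$ converges in law to a centred normal variable whose variance is the long-run variance of $g(Y_j)$.

**Lemma 6.3** (Esseen's inequality; Petrov, 1975, Chapter V). Let $V$ be a distribution function. Let $H$ be $A$-Lipschitz and of bounded variation, with the same limits at $\pm\infty$. If $\hat V,\hat H$ are the Fourier–Stieltjes transforms, then for $T>0$,
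$$\sup|V-H|\le C\int_{-T}^T\frac{|\hat V(t)-\hat H(t)|}{|t|}\,dt+\frac{CA}T .$$

The next lemma is an analogue of Nemirovski's inequality for independent variables (see Dümbgen et al., 2010). Its proof uses the smoothed maximum, as in Chatterjee (2005).

**Lemma 6.4.** Let $\mathcal F$ consist of $N$ functions that are $L$-Lipschitz and bounded by $M$. For every integer $m\ge1$,
$$E\max_{f\in\mathcal F}|(\mu_n-\mu)f|\le C\sqrt{\log(2N)}\Big(M\sqrt{m/n}+L\sqrt{u(m)/n}\Big).$$

*Proof.* Add the negatives of its members to $\mathcal F$, and let $G(v)=\beta^{-1}\log\sum_fe^{\beta v_f}$. The Hessian of $G$ is $\beta$ times a covariance form, so $|\nabla^2G[a,a']|\le\beta\|a\|_\infty\|a'\|_\infty$. Put
$$\xi_i=(f(Y_i)-\mu f)_f,\qquad S=\frac1n\sum_j\xi_j,\qquad S_i=\frac1n\sum_{|j-i|\ge m}\xi_j .$$
Then
$$G(S)-G(0)=\int_0^1\frac1n\sum_i\langle\xi_i,\nabla G(tS)\rangle\,dt .$$
Replacing $S$ by $S_i$ changes the $i$th summand by at most $8\beta M^2m/n$. Lemma 6.1, with $\Psi(x,Y)=\sum_ff(x)\,\partial_fG(tS_i)$, gives
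$$|E\langle\xi_i,\nabla G(tS_i)\rangle|\le2\beta L^2u(m)/n.$$
Since $\max_fS_f\le G(S)$, the expected maximum is at most $\beta^{-1}\log(2N)+\beta(8M^2m+2L^2u(m))/n$. Minimize over $\beta$. ∎

The last auxiliary lemma is deterministic. Put $\chi_\epsilon=\epsilon^{-1}I_{[-\epsilon,\epsilon]}$.

**Lemma 6.5.** Let $\nu$ be a probability measure and $G\in L^2(\mathbb R)$, with
$$\nu(x,x']\le G(x')-G(x)+2B(x'-x)\quad\text{for all }x<x'.$$
If $\Gamma=\chi_\epsilon*\nu$ and $\rho\ge32B$, then
$$\int\Gamma^2I(\Gamma>\rho)\le\frac{C\|G\|_2^2}{\rho\,\epsilon^2}.$$

*Proof.* Let $\lambda\ge32B$ and $\ell=\lambda\epsilon/(4B)\ge8\epsilon$. Define
$$A=\{v:\nu[v-2\epsilon,v+2\epsilon]>\lambda\epsilon\},\qquad A'=\{x:\nu(x,x+\ell]>\lambda\epsilon\}.$$
For $x\in A'$ we have $\nu(x,x+\ell]\le2(G(x+\ell)-G(x))$. Hence
$$\lambda\epsilon\int_{A'}\nu(x,x+\ell]\,dx\le16\|G\|_2^2.$$
For $v\in A$, the points $x$ with $[v-2\epsilon,v+2\epsilon]\subset(x,x+\ell]$ lie in $A'$ and have measure at least $\ell/2$. The last integral is therefore at least $\ell\nu(A)/2$, and $\nu(A)\le128B\|G\|_2^2/(\lambda\epsilon)^2$.

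By Fubini's theorem, $\int\Gamma I(\Gamma>\lambda)\le2\nu(A)$. Thus $\int\Gamma^2I(\lambda<\Gamma\le2\lambda)\le C\|G\|_2^2/(\lambda\epsilon^2)$. Sum over $\lambda=2^j\rho$, $j\ge0$. ∎

### 6.2 Proofs of main results

Let $\varphi$ be the characteristic function of $\mu$, and put $\Delta(t)=n^{-1}\sum_je^{itY_j}-\varphi(t)$.

Let $V_n(z)$ be the average corresponding to $U_n(z)$ over all $k$-tuples, so that $|U_n-V_n|\le k^2/n$. It is the distribution function of the convolution of the images of $\mu_n$ under the maps $y\mapsto a_ly$. Write $\mu_n=\mu+(\mu_n-\mu)$ in each factor and expand. The terms with at most one factor $\mu_n-\mu$ sum to
$$H_n(z)=\theta(z)+\frac1n\sum_ig_z(Y_i).$$
Each of these terms has a factor with bounded density, so $H_n$ is $C_0$-Lipschitz for a non-random $C_0\ge1$. By Lemma 6.2, it suffices to prove the remainder estimates of Section 2 for $D_n=V_n-H_n$.

Theorem 2.1 rests on a cubic bound for the set of frequencies at which $\Delta$ is large. We use Maurey's sampling argument (Pisier, 1981), which Rudelson and Vershynin (2008) applied to independent Fourier samples. The additional step here is to thicken the sparse level sets of the sampled polynomial. This lowers the Lipschitz constant in Lemma 6.4 by the amount required.

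Fix $n\ge64$, and put
$$m=\lceil n^{1/3}\rceil,\qquad\kappa=\sqrt{m/n},\qquad\eta=\sqrt{u(m)/n}+1/n,\qquad\Omega_n=\{\max_{j\le n}|Y_j|\le n\}.$$
Note that $P(\Omega_n^c)\le EY_1^2/n$. Let $d(T,\tau)$ be the Lebesgue measure of $\{|t|\le T:|\Delta(t)|>\tau\}$.

**Lemma 6.6.** There is a random variable $\Xi\ge1$ with $E\Xi\le C\log^2n$ such that, on $\Omega_n$, for all $1\le T\le n$ and $\tau\ge\Xi\kappa$,
$$d(T,\tau)\le\Xi\,T\eta\,\tau^{-3}\,I(\tau\le\Xi\,T\eta).$$

*Proof. Step 1: test functions.* Let $\mathcal C$ consist of the functions $\cos(tx+\vartheta)$ with $t,\vartheta\in n^{-3}\mathbb Z$, $|t|\le n$ and $0\le\vartheta\le2\pi$. Then $|\mathcal C|\le Cn^7$. Rounding $(t,\vartheta)$ towards zero to this grid changes a cosine by at most $n^{-3}(|x|+1)$. Apply Lemma 6.4 to the members of $\mathcal C$, each divided by $\kappa+|t|\eta$. This gives $\Xi_*$, with $E\Xi_*\le C\sqrt{\log n}$, such that on $\Omega_n$,
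$$|\Delta(t)|\le\Xi_*(\kappa+|t|\eta),\qquad|t|\le n.\tag{6.1}$$

Let $h$ and $s$ range over the powers of two in $[1/n,1]$. Let $\mathcal P_h$ be the set of averages of $k_h=\lceil640h^{-2}\log n\rceil$ members of $\mathcal C$, with repetition allowed. For $q\in\mathcal P_h$ put
$$A_{h,q}=\{x\in[-n,n]:q(x)\ge3h/4\},\qquad f_{h,q,s}(x)=\big(1-\mathrm{dist}(x,A_{h,q})/s\big)_+,$$
with $f_{h,q,s}=0$ if the set is empty. Define
$$\Xi_h=h\max_{q,s}\frac{|(\mu_n-\mu)f_{h,q,s}|}{\kappa+\eta/s},\qquad\Xi'=\sum_h\Xi_h.$$
Since $\log|\mathcal P_h|\le Ch^{-2}\log^2n$, Lemma 6.4 gives $E\Xi_h\le C\log n$. Take $\Xi=C_*(1+\Xi_*+\Xi')$, where $C_*$ is a large constant depending only on $B$.

*Step 2: a dual function.* Work on $\Omega_n$, with $\tau\ge\Xi\kappa$ and $d=d(T,\tau)>0$. By (6.1), $\tau\le2\Xi_*T\eta$. This accounts for the indicator in the lemma. It also proves the bound when $d\tau^2\le C_2$, for a constant $C_2$ chosen below. So assume $d\tau^2>C_2$, and put
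$$p(x)=\frac1d\,\mathrm{Re}\int_{\{|t|\le T,\ |\Delta(t)|>\tau\}}\frac{\overline{\Delta(t)}}{|\Delta(t)|}e^{itx}\,dt .$$
Then $|p|\le1$ and $(\mu_n-\mu)p\ge\tau$. Plancherel's theorem gives $\|p\|_2^2\le2\pi/d$ and $\|p'\|_2\le T\|p\|_2$. If $C_2\ge32\pi B$, then $|\mu p|\le(2\pi B/d)^{1/2}\le\tau/4$. Hence
$$\tfrac34\tau\le\mu_np\le\tfrac14\tau+\sum_{h>\tau/8}2h\,\mu_n(p\ge h).\tag{6.2}$$
All the required values of $h$ are available, because $\tau/8\ge1/n$.

*Step 3: approximation.* The function $p$ is a mixture of cosines. Draw $k_h$ of them independently, round them to $\mathcal C$, and average. By Hoeffding's inequality and a union bound, with positive probability the average is within $h/8$ of its mean at every point of $n^{-3}\mathbb Z\cap[-n,n]$. All the functions involved are $n$-Lipschitz, so rounding and interpolation add at most $4n^{-2}\le h/8$. Thus some $q\in\mathcal P_h$ is within $h/4$ of $p$ on $[-n,n]$, and
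$$\{p\ge h\}\cap[-n,n]\subset A_{h,q}\subset\{p\ge h/2\}.$$

*Step 4: thickening.* Partition $\mathbb R$ into intervals $J$ of length $1/T$. We have $\sup_Jp^2\le T\int_Jp^2+2\int_J|pp'|$, so $\sum_J\sup_Jp^2\le6\pi T/d$. At most $24\pi T/(dh^2)$ intervals therefore meet $A_{h,q}$. For $s\ge1/T$, the $s$-neighbourhood of each has length at most $3s$. Consequently
$$\mu_n(p\ge h)\le\mu_nf_{h,q,s}\le\frac{72\pi BsT}{dh^2}+\frac{\Xi_h}h\Big(\kappa+\frac\eta s\Big).$$
Substitution in (6.2) gives, with $C_1\ge2$ depending only on $B$,
$$\frac\tau2\le\frac{C_1sT}{d\tau}+2\Xi'\Big(\kappa+\frac\eta s\Big).$$
Take $C_2=\max(8C_1,32\pi B)$. Choose the power of two $s$ with $d\tau^2/(8C_1T)<s\le d\tau^2/(4C_1T)$. It lies in $[1/T,1]$, because $d\tau^2>8C_1$, $d\le2T$ and $\tau<2$.

We obtain $\tau\le8\Xi'(\kappa+\eta/s)$. As $\tau\ge16\Xi'\kappa$, this gives $\tau s\le16\Xi'\eta$. Hence $d\tau^3\le128C_1\Xi'T\eta$. ∎

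**Proof of Theorem 2.1.** We may assume $\max|a_l|=1$. The transform of $D_n$ is the sum, over $J\subset\{1,\dots,k\}$ with $|J|\ge2$, of
$$\prod_{l\in J}\Delta(a_lt)\prod_{l\notin J}\varphi(a_lt).$$
A term with $|J|\ge3$ is at most $C\sum_l|\Delta(a_lt)|^3$ in modulus. A term with $|J|=2$ contains a factor $\varphi$, because $k\ge3$. Moreover $\varphi\in L^2$, because the density is bounded. Lemma 6.3 with $T=n$ and the Cauchy–Schwarz inequality give
$$\sup|D_n|\le\frac Cn+C\int_{|t|\le1}\frac{|\Delta|^2}{|t|}+C\int_{1\le|t|\le n}\frac{|\Delta|^3}{|t|}+C\Big(\int_{1\le|t|\le n}\frac{|\Delta|^4}{t^2}\Big)^{1/2}.\tag{6.3}$$
By Lemma 6.1, $E|\Delta(t)|^2\le Ct^2/n$. The first integral is therefore $O_P(1/n)$.

Integrating Lemma 6.6 over $\tau\le2$ gives, on $\Omega_n$,
$$\int_{-T}^T|\Delta|^3\le2T(\Xi\kappa)^3+3\Xi T\eta\log(2/\kappa),\qquad\int_{-T}^T|\Delta|^4\le2T(\Xi\kappa)^4+4(\Xi T\eta)^2.$$
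Use these bounds on the ranges $T/2<|t|\le T$, for $T=n2^{-j}\ge1$. The last two terms of (6.3) are then
$$O_P\big(\kappa^3\log^7n+\kappa^2\log^4n+\eta\log^4n\big).$$
This is $o_P(n^{-1/2})$, since $\kappa^2=O(n^{-2/3})$ and $u(m)=o(\log^{-8}n)$. ∎

Theorem 2.2 needs a fourth moment with the exact power of $n$. For a set of indices $I$, put $S_I(t)=\sum_{j\in I}(e^{itY_j}-\varphi(t))$, and define
$$M(n)=E\int_{\mathbb R}|S_{\{1,\dots,n\}}(t)|^4\,t^{-2}\,dt .$$
It is finite, because
$$E|S_{\{1,\dots,n\}}(t)|^4\le Cn^4\min(1,t^2).\tag{6.4}$$

**Lemma 6.7.** If $u(m)=O(m^{1-r})$ with $1<r<2$, then $M(n)\le Cn^{4-r}\log^2(2n)$ for all powers of two $n$.

Separating one index from the others is standard in moment bounds under association (Birkel, 1988). We combine it with a Lipschitz truncation in the spirit of the deletion method of Janson and Ruciński (2004).

*Proof. Step 1: expansion.* Let $n=Km$, where $K\ge2$ is a power of two to be fixed later. Constants $C$ do not depend on $K$. Put
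$$\phi_\epsilon(x)=\epsilon^{-1}(1-|x|/\epsilon)_+,\qquad\omega(t)=\int_{n^{-2}}^{n^2}\epsilon\,\hat\phi_1(\epsilon t)^2\,d\epsilon,$$
where $\hat\phi_1(t)=(\sin(t/2)/(t/2))^2$. Then $0\le\omega(t)\le Ct^{-2}$ everywhere, and $t^{-2}\le C\omega(t)$ for $n^{-2}\le|t|\le n^2$. By (6.4),
$$M(n)\le Cn^2+CE\int|S_{\{1,\dots,n\}}|^4\,\omega .$$
Split the indices into consecutive blocks $I_1,\dots,I_K$ of length $m$. The expectation is the sum of the $K^4$ terms
$$E\int S_{I_{b_1}}\overline{S_{I_{b_2}}}S_{I_{b_3}}\overline{S_{I_{b_4}}}\,\omega.\tag{6.5}$$
There are at most $CK^2$ quadruples in which each entry is within distance one of another entry. By Hölder's inequality, each contributes at most $CM(m)$.

In every other quadruple, some entry differs by at least two from each of the other three. By symmetry and conjugation we may take it to be $b_1$. Let $\nu_l$ be the empirical measure of block $I_{b_l}$. By Fourier inversion, (6.5) equals $2\pi m^4\int_{n^{-2}}^{n^2}\epsilon\,EW_\epsilon\,d\epsilon$, where
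$$W_\epsilon=\int(\phi_\epsilon*\phi_\epsilon)(y_1-y_2+y_3-y_4)\prod_{l=1}^4(\nu_l-\mu)(dy_l).$$
We claim that for $\rho\ge32B$,
$$\epsilon^2|EW_\epsilon|\le C\rho\,m^{-r}+C\rho^{-1}m^{-4}M(m).\tag{6.6}$$

*Step 2: truncation.* Expand the last three factors of $W_\epsilon$. This gives eight terms of the form
$$\pm\int w(x,Y)\,(\phi_\epsilon*(\nu_1-\mu))(x)\,dx,\qquad w(\cdot,Y)=\phi_\epsilon*\pi_2*\pi_3*\pi_4 .$$
Here each $\pi_l$ is $\nu_l$ or $\mu$, reflected about the origin when $l=3$. Regard $w$ as a function of the data vector, and define
$$\delta(y,y')=\frac1m\sum_{l=2}^4\sum_{j\in I_{b_l}}|y_j-y_j'|,\qquad\tilde w(x,y)=\inf_{y'}\Big\{w(x,y')+\frac\rho\epsilon\,\delta(y,y')\Big\}.$$
Then $0\le\tilde w\le w\le1/\epsilon$, and $\tilde w$ is $(\rho/\epsilon)$-Lipschitz with respect to $\delta$.

Apply Lemma 6.1 to $\Psi(\cdot,y)=\phi_\epsilon*\tilde w(\cdot,y)$ for each $i\in I_{b_1}$. We have $\|\phi_\epsilon'\|_1=2/\epsilon$, and the other blocks are at distance at least $m$ from $i$. Hence
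$$\Big|E\int\tilde w(x,Y)\,(\phi_\epsilon*(\nu_1-\mu))(x)\,dx\Big|\le\frac{C\rho\,u(m)}{\epsilon^2m}.\tag{6.7}$$

*Step 3: the truncation error.* For $\{l,l',l''\}=\{2,3,4\}$, let $\Gamma_l=\chi_\epsilon*\pi_{l'}*\pi_{l''}$, computed from the data $y$. Observe that
$$\phi_\epsilon(v)-\phi_\epsilon(v')\le\chi_\epsilon(v)\min(1,|v-v'|/\epsilon).$$
It follows that
$$w(x,y)-w(x,y')\le\sum_l\frac1m\sum_{j\in I_{b_l}}\min\Big(1,\frac{|y_j-y_j'|}\epsilon\Big)\,\Gamma_l\big(x-(-1)^ly_j\big),$$
where the outer sum is over those $l$ for which $\pi_l$ is empirical. Now use $\Gamma_l\le\rho+\Gamma_lI(\Gamma_l>\rho)$. The part due to $\rho$ is at most $\rho\,\delta(y,y')/\epsilon$. Therefore
$$0\le w-\tilde w\le\sum_{l=2}^4\pi_l*\big(\Gamma_lI(\Gamma_l>\rho)\big).$$
Let $\pi_1$ be $\nu_1$ or $\mu$. Put $\Gamma_l'=\chi_\epsilon*\pi_1*\check\pi_l$, where the check denotes reflection. Since $\phi_\epsilon\le\chi_\epsilon$,
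$$\int(w-\tilde w)(\phi_\epsilon*\pi_1)\le\sum_l\int\Gamma'_l\Gamma_lI(\Gamma_l>\rho)\le\sum_l\int\Big[\Gamma_l^2I(\Gamma_l>\rho)+(\Gamma_l')^2I(\Gamma_l'>\rho)\Big].$$

Each $\Gamma_l$ and $\Gamma'_l$ has the form $\chi_\epsilon*\pi'*\pi''$. If one of the two measures is $\mu$ or its reflection, the function is at most $2B$ and contributes nothing. Otherwise let $G$ be the distribution function of $(\pi'-E\pi')*(\pi''-E\pi'')$. Then $\pi'*\pi''\le dG+2B\,dx$. Also $E\|G\|_2^2\le m^{-4}M(m)$, by Plancherel's theorem and the Cauchy–Schwarz inequality.

Lemma 6.5 now bounds the expected truncation error by $C\rho^{-1}\epsilon^{-2}m^{-4}M(m)$. Together with (6.7), this proves (6.6).

*Step 4: recursion.* Collecting the terms gives
$$M(n)\le Cn^2+CK^2M(m)+CK^4\log n\,\big(\rho\,m^{4-r}+\rho^{-1}M(m)\big).$$
With $\rho=32BK^2\log n$, this becomes
$$M(Km)\le CK^2M(m)+C_Km^{4-r}\log^2(2m).$$
Since $r<2$, we can fix $K$ with $CK^2\le K^{4-r}/2$. The ratio $A(n)=M(n)/(n^{4-r}\log^2(2n))$ then satisfies $A(Km)\le A(m)/2+C_K$. It is therefore bounded along the powers of two. ∎

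**Proof of Theorem 2.2.** We may assume $r<2$. Let $N\ge2$ be a power of two. For $n\le N$, write $\{1,\dots,n\}$ as a union of dyadic blocks, at most one of each length. By bilinearity, $n^2D_n=\sum D_{I,I'}$ over pairs of these blocks, where $D_{I,I'}$ has Fourier–Stieltjes transform $S_I(a_1t)S_{I'}(a_2t)$.

Let $\|\cdot\|$ be the norm of $L^2(P\times dz)$. Plancherel's theorem and Lemma 6.7 give
$$\|D_{I,I'}\|^2\le C\sqrt{M(|I|)M(|I'|)}\le C(|I||I'|)^{2-r/2}\log^2N.$$
There are $N^22^{-p-q}$ pairs of dyadic blocks of lengths $2^p$ and $2^q$. Hence
$$\Big\|\max_{n\le N}n^2|D_n|\Big\|\le C\log N\sum_{2^p,2^q\le N}N\,2^{(p+q)(2-r)/4}\le CN^{2-r/2}\log N.$$
So $D_N^*=\max_{N/2<n\le N}|D_n|$ satisfies $\|D_N^*\|^2\le CN^{-r}\log^2N$.

Put $\tau=N^{-1/2}/\log N$, and partition $\mathbb R$ into intervals $J$ of length $\tau$. The function $D_n(z)+C_0z$ is non-decreasing. If $|D_n(z)|>\tau$, then $|D_n|>\tau/2$ on an interval of length $\tau/(2C_0)$ with endpoint $z$. Therefore
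$$\sum_JP\Big(\sup_JD_N^*>\tau\Big)\le C\tau^{-3}\|D_N^*\|^2\le CN^{3/2-r}\log^5N.$$
Call $J$ *bad* if its term in this sum exceeds $(\log N)^{-2}$. There are at most $CN^{3/2-r}\log^7N$ bad intervals. Let $\mathcal E$ be the set of points that lie in a bad interval for infinitely many $N=2^j$.

For $z\notin\mathcal E$, the Borel–Cantelli lemma gives $\sqrt nD_n(z)\to0$ almost surely. If $r>3/2$, there are eventually no bad intervals. If $r\le3/2$ and $s>3-2r$, then
$$\sum_{N=2^j}N^{3/2-r}(\log N)^7N^{-s/2}<\infty,$$
so $\mathcal E$ has zero $s$-dimensional Hausdorff measure. ∎

**Proof of Theorem 4.1.** *Construction.* Let $L_0=1$, let $L_1$ be a large integer, and let $L_m=\lceil e^{L_{m-1}}\rceil$ for $m\ge2$. Put
$$Q_m=\lceil L_m^{r-1}\log^4L_m\rceil,\qquad q_m=\lceil L_m^{3/2-r}\log^{-6}L_m\rceil,$$
$$s_m=\frac{\log2}{q_mQ_m+1/3},\qquad n_m=\Big\lfloor\frac{L_m}{\log L_m}\Big\rfloor.$$
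Then $Q_ms_m\le1$ and, with constants independent of $L_1$,
$$s_m\asymp L_m^{-1/2}\log^2L_m,\qquad\frac{s_m^2}{Q_m}\asymp L_m^{-r},\qquad n_ms_m^2\asymp\log^3L_m,\qquad\epsilon_m:=\sum_{l>m}s_l=O(L_m^{-2}).$$

Let $\mu$ be the law of the logarithm of a standard exponential variable. The *cells* of level $m$ are the intervals $[ks_m,(k+1)s_m)$, $k\in\mathbb Z$. A cell is *active* if it lies in $[-1,1]$, and its *class* is $k\bmod Q_m$. The active cells of one class have total $\mu$-mass at most $C/Q_m$.

For an active cell, let $T_{m,k}$ be the quantile function of $\mu$ conditioned on that cell. The density of $\mu$ is smooth and positive on $[-1,1]$, so, uniformly in $k$ and $v$,
$$T_{m,k}(v)=(k+v)s_m+O(s_m^2).\tag{6.8}$$

Take mutually independent variables $Y_j^{(0)}$ of law $\mu$ and standard exponentials $E_{m,c,j}$. The moving minima
$$\Theta_{m,c,j}=1-\exp\Big(-L_m\min_{0\le i<L_m}E_{m,c,j+i}\Big)$$
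are uniform on $(0,1)$. If $Y_j^{(m-1)}$ lies in the active level-$m$ cell $k$, of class $c$, put $Y_j^{(m)}=T_{m,k}(\Theta_{m,c,j})$. Otherwise put $Y_j^{(m)}=Y_j^{(m-1)}$.

Each step preserves the law $\mu$, is non-decreasing in all its inputs, and moves a point by at most $s_m$. So $Y_j=\lim_mY_j^{(m)}$ defines a stationary associated sequence with marginal $\mu$. Set $X_j=e^{Y_j}$. Note that two families of the $Y_j^{(m)}$ are independent if their index sets are at distance at least $L_m$.

*Covariances.* Let $f(y)$ be $y$ or $e^y$, and let $L_{m-1}\le j<L_m$. Condition on the independent pair $Y_1^{(m-1)},Y_{1+j}^{(m-1)}$. The conditional means of $f(Y_1^{(m)})$ and $f(Y_{1+j}^{(m)})$ are independent. Their conditional covariance vanishes unless both points lie in active cells of the same class, and then it is at most $Cs_m^2$. Later levels change the covariance by $O(\epsilon_m)$. Hence
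$$\mathrm{Cov}(f(Y_1),f(Y_{1+j}))\le Cs_m^2/Q_m+C\epsilon_m\le CL_m^{-r}\le Cj^{-r}.$$
The sum over $j\ge1$ is at most $C\sum_{m\ge1}L_m^{1-r}$, which is small when $L_1$ is large. Since $\mathrm{Var}\,g^{HP}(X_1)=5/432$, Lemma 6.1 then gives $\sigma_{HP}>0$. This proves (1).

*Bias.* Define
$$G_m=\{z:z/s_m\in Q_m\mathbb Z+[\tfrac14,\tfrac12]\},\qquad G=(0,1)\cap\bigcap_mG_m,\qquad\mathcal B=\{e^{-z}:z\in G\}.$$
Fix $z\in G$ and a large $m$, and drop the subscript $m$ from $n,s,Q,L$. Write $z'=z-2\epsilon_m=(qQ+v)s$, with $q\ge0$ an integer and $v\in[\frac15,\frac12]$. The statistic $J_{n,e^{-z}}$ is at least the average $\bar h$, over $i\ne j$, of
$$h_{ij}=I\big(Y_j^{(m)}-Y_i^{(m)}<z'\big).$$
The pairs with $|i-j|<L_{m-1}$ form a fraction $O(L_{m-1}/n)=o(s^2)$ of all pairs.

For any other pair, the cells $k,k'$ of $Y_i^{(m)},Y_j^{(m)}$ are independent. They determine $h_{ij}$ unless $k'-k\in\{qQ,qQ+1\}$. Given the cells, the two points are independent unless both cells are active and of the same class. So $E[h_{ij}\mid k,k']$ differs from its value for an independent pair only if both cells are active and $k'-k=qQ$. Since $0\le qQs<1$, this case has probability at least $c_1s$, with $c_1>0$.

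In this case, (6.8) shows that $h_{ij}=1$ whenever $\Theta_{m,c,i}=\Theta_{m,c,j}$. That event has probability at least $1-2n/L$, which tends to one. For an independent pair, the corresponding conditional probability is $1-(1-v)^2/2+O(s)\le7/8+O(s)$. Also $\theta(z')=\theta(z)+O(\epsilon_m)$, where $\theta(z)=1/(1+e^{-z})$. Hence, for some $c_2>0$,
$$E\bar h\ge\theta(z)+c_2s.$$

*Concentration.* Let $\mathcal G$ be generated by the level-$m$ exponentials. For $|i-j|\ge L_{m-1}$, $E[h_{ij}\mid\mathcal G]$ is a function of $Q$ independent sequences, one for each class. Changing one sequence matters only if one of the two cells is active and in that class, and $k'-k\in\{qQ,qQ+1\}$. It thus changes $E[h_{ij}\mid\mathcal G]$ by at most $Cs/Q$. The Efron–Stein inequality gives $\mathrm{Var}\,E[h_{ij}\mid\mathcal G]\le Cs^2/Q$, and so $\mathrm{Var}\,E[\bar h\mid\mathcal G]=o(s^2)$.

Given $\mathcal G$, the $Y_j^{(m)}$ are $L_{m-1}$-dependent, so $\mathrm{Var}(\bar h\mid\mathcal G)=O(L_{m-1}/n)=o(s^2)$. Therefore $P(\bar h\ge\theta(z)+c_2s/2)\to1$. Since $\sqrt n\,s\to\infty$, (2) follows.

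*Dimension.* The definition of $s_m$ gives $\log2\in G$, so $1/2\in\mathcal B$. The set $G_m$ consists of intervals of length $s_m/4$, repeated with period $p_m=Q_ms_m=L_m^{r-3/2+o(1)}$. Start with the intervals of $G_1$ inside $(0,1)$. Each interval of $G_{m-1}$ contains at least $N_m\asymp s_{m-1}/p_m$ intervals of $G_m$, separated by gaps of at least $p_m/2$. The lower bound for such nested constructions (Falconer, 2003, Example 4.6) gives
$$\dim_HG\ge\liminf_m\frac{\log(N_1\cdots N_{m-1})}{-\log(N_mp_m/2)}=\frac{3/2-r}{1/2}=3-2r.$$
The reverse inequality follows from (2) and Theorem 3.1. ∎

**Proof of Theorem 4.2.** Let $\{Z_j\}$ be stationary standard Gaussian with correlations $\int_0^1t^j\,dt=1/(1+j)$. Put $X_j=-\log(1-\Phi(Z_j))$, where $\Phi$ is the normal distribution function. This sequence is associated by Pitt (1982).

The Hermite expansion gives $|\mathrm{Cov}(f(Z_1),f(Z_{1+j}))|\le\mathrm{Var}f(Z_1)/(1+j)$. This yields the stated covariance bound, and also
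$$E|\Delta(t)|^2\le C\min(1,t^2)\,n^{-1}\log n.$$
The transform of $D_n$ is at most $C|\Delta(t)|^2$ in modulus. So Lemma 6.3 gives $\sup|D_n|=O_P(n^{-1}\log^2n)$.

With $v=1-\Phi(z)$, the first Hermite coefficient of $g^{HP}(X_1)$ is
$$\beta=\int_0^\infty z\,[v\log v-(1-v)\log(1-v)]\,d\Phi(z).$$
The bracket is strictly convex in $v\in(0,\frac12)$ and vanishes at both ends, so $\beta<0$. The covariances of $g^{HP}(X_j)-\beta Z_j$ are $O(j^{-2})$. Hence
$$N_n-\tfrac14=\frac\beta n\sum_{j=1}^nZ_j+O_P(n^{-1/2}).$$
Since $\mathrm{Var}\sum_{j\le n}Z_j\sim2n\log n$, the limit is $N(0,2\beta^2)$. ∎
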